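# A $T^{2/3}$ Phase in the Minimax Regret of Adversarial Combinatorial Bandits on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial combinatorial multi-armed bandit (CMAB) problem in which arm losses may have either sign and every super arm costs between $-1$ and $1$. For Steiner trees with $q\ge2$ terminals on the complete network with $n$ nodes, we prove that the minimax regret over $T$ rounds is
$$\min\{T,\ (qn^2)^{1/3}T^{2/3},\ n^{3/2}\sqrt T\}$$
up to a factor $O(\ln^2 n)$. For few terminals, the middle term is polynomially smaller than the best general bound over a long range of horizons. For the forests of any simple network and an oblivious adversary, we determine the minimax regret at every horizon up to a factor $O(\ln^3 n)$. Every exponent between $1/2$ and $2/3$ occurs over a polynomial range of horizons. The upper bounds use a nonlinear cost estimator. They are statistical, and we make no claim about running time.

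## 1 Introduction

In the adversarial CMAB, a player repeatedly selects a *super arm* from a *decision set* $\mathcal S$ of subsets of $d$ arms. An adversary assigns losses to the arms, and the player observes only the total cost of the selection. On a network, the arms are edges and the super arms are subnetworks. For example, in the *dynamic Steiner tree* (DST) problem, a super arm is a tree that contains a given set of terminals.

Sakaue, Ishihata, and Minato [16] proposed COMBWM for such problems and showed how to run it on a decision diagram. They give two regret bounds, of orders $T^{2/3}$ and $\sqrt T$. The first rate looks like a weakness of the algorithm, since $O(\sqrt{dT\ln|\mathcal S|})$ regret is attainable on every decision set [3, 18]. That bound is also tight on several standard decision sets.

In this paper, we show that both rates are intrinsic to the DST. On the complete network with a constant number of terminals, the minimax regret is $(nT)^{2/3}$ for $n^2\le T\le n^5$ and $n^{3/2}\sqrt T$ afterwards, up to logarithmic factors. In particular, learning becomes possible after about $n^2$ rounds, whereas the general bound is vacuous until $T\approx n^3$. We first determine the minimax regret for every number of terminals. We then treat forests on arbitrary simple networks, where the answer depends on the sizes of the cores of the network.

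The $T^{2/3}$ phase appears because small trees can be much more informative than large trees, while only large trees may be close to optimal. Our lower bounds quantify this trade-off. To match them, we construct an almost unbiased estimator whose second moment is $O(n\ln^5 n)$ for a constant number of terminals. In contrast, every unbiased estimator that is linear in the observed cost, including that of COMBWM, has worst-case second moment $\Omega(n^{3/2})$.

## 2 Related work

COMBWM is a variant of COMBAND [4]. The bound $O(\sqrt{dT\ln|\mathcal S|})$ was obtained in expectation in [3] and with high probability in [18]. Lower bounds of this order, up to logarithmic factors, are known for multi-task problems, sets of exactly $m$ arms, and paths in suitable directed acyclic networks [1, 5, 10, 14]. Those decision sets admit a loss vector that gives the same nonzero cost to every super arm, so the adversary can add the same noise to every observation. Forests, and Steiner trees with few terminals on complete networks, do not. To our knowledge, the general bound was the best available for either family on complete networks.

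The closest work is that of Shamir [17]. He observed that actions near the origin can be less noisy, and that an adversary can make them expensive. From this he derived $\Omega(d\sqrt T)$ lower bounds for a cylinder and a cube when $T=\Omega(d^4)$. Our lower bounds use his trade-off, together with correlated noise as in [5, 10] and losses on one random coordinate as in [6]. For the cylinder, his arguments already suggest a $T^{2/3}$ rate at shorter horizons. However, his estimator plays vectors with random signs. Super arms have no signs, and the losses of their arms need not cancel. Overcoming this is the main difficulty in our upper bounds. Intermediate $T^{2/3}$ phases are also known in other models, such as sparse stochastic linear bandits [9] and bandits with feedback graphs [12].

Our estimator combines two classical numerical ideas: multilevel telescoping [8] and polynomial extrapolation from Chebyshev nodes. Our upper bound for general networks uses the information-theoretic method of [15], in the minimax form of [2, 13]. One step of that proof is the contraction and reduction argument that Eppstein [7] used for dynamic minimum spanning trees.

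## 3 Adversarial CMAB on networks

Let $G=(V,E)$ be a simple undirected network with $n$ nodes and $d\ge1$ edges, and let $\mathcal S\subseteq2^E$. For a vector $\ell$ and a set $X$, write $\ell(X):=\sum_{e\in X}\ell_e$, and let $\mathbf 1_X$ be the indicator vector of $X$. We call $\ell\in\mathbb R^E$ *admissible* if $|\ell(X)|\le1$ for all $X\in\mathcal S$. This is the assumption of [16], and it allows negative losses.

In round $t$, the adversary chooses an admissible $\ell_t$. The player chooses $X_t\in\mathcal S$ and observes $c_t=\ell_t(X_t)$. The regret is
$$\mathrm R_T:=\sum_{t=1}^T c_t-\min_{X\in\mathcal S}\sum_{t=1}^T\ell_t(X).$$
An *oblivious* adversary fixes all loss vectors in advance, while an *adaptive* adversary may use the history before round $t$. The *minimax regret* $\mathrm R_T^*$ is the infimum, over randomized players who know $T$, of the worst-case value of $\mathbb E[\mathrm R_T]$ against an oblivious adversary. Lower bounds on $\mathrm R_T^*$ also apply to adaptive adversaries.

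We consider two decision sets.

- **Steiner trees.** $G$ is the complete network $K_n$, and $Q\subseteq V$ is a set of $q\ge2$ terminals. $\mathcal S$ consists of all trees that contain $Q$. Non-terminal leaves are allowed, as in the DST instances of [16].
- **Forests.** $G$ is arbitrary, and $\mathcal S$ consists of all acyclic edge sets. Here we put $Q=\emptyset$ and $q=0$.

A forest on $m$ nodes is specified by giving each node a parent or none. There are therefore at most $m^m$ such forests, and $\ln|\mathcal S|\le n\ln n$. Constants hidden by $O$ and $\Omega$ are absolute unless stated otherwise.

## 4 Minimax regret for Steiner trees and forests

We now state the main results. All proofs are in the supplementary material.

**Theorem 1.** *Let $\mathcal S$ be the Steiner trees of $K_n$, where $n\ge7$ and $2\le q\le n$. For $T\ge1$, put*
$$\Psi:=\min\{T,\ (qn^2)^{1/3}T^{2/3},\ n^{3/2}\sqrt T\}.$$
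*Then $\mathrm R_T^*=\Omega(\Psi)$ and $\mathrm R_T^*=O(\Psi\ln^2n)$. Moreover, for each $\delta\in(0,1)$, some player achieves $\mathrm R_T=O(\Psi\ln^2n\sqrt{\ln(e/\delta)})$ with probability at least $1-\delta$ against every adaptive adversary.*

The middle term is the smallest when $qn^2\le T\le n^5/q^2$. On this instance, both bounds of [16] have coefficients at least $\sqrt{d\ln|\mathcal S|}=\Omega(n^{3/2})$. Up to logarithmic factors, Theorem 1 shows that the best possible coefficient of $T^{2/3}$ is $(qn^2)^{1/3}$, and that the best possible coefficient of $\sqrt T$ is $n^{3/2}$.

For an integer $D\ge1$, the *$D$-core* of $G$ is its largest subgraph with minimum degree at least $D$. Let $n_D$ be its number of nodes, which is zero if no such subgraph exists.

**Theorem 2.** *Let $\mathcal S$ be the forests of a simple network with at least one edge. For $T\ge1$, put*
$$\Phi:=\max_{D\ge1}\ \min\{T/D,\ n_D\sqrt{DT}\}.$$
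*Then $\mathrm R_T^*=\Omega(\Phi)$ and $\mathrm R_T^*=O(\Phi\ln^3n)$.*

On a regular network, $\Phi$ has order $\min\{T,(nT)^{2/3},\sqrt{ndT}\}$. On a grid it has order $\min\{T,n\sqrt T\}$. Networks with several levels of density give other exponents.

**Corollary 1.** *For every $\alpha\in[1/2,2/3]$, there are arbitrarily large networks with $\Phi=\Theta(n^2(T/n^2)^\alpha)$ for all $n^2\le T\le n^3$. The constants depend only on $\alpha$.*

## 5 Estimating costs with small super arms

Both upper bounds use occasional exploration rounds, in which the player ignores the cost and seeks only information. We first describe what is needed from such a round, and then construct it.

### 5.1 Probes

A *$(\kappa,\beta)$-probe* draws a seed from a fixed distribution on a finite set and plays a super arm determined by the seed. From the seed and the observed cost, it computes an estimate $\hat c(X)$ for every $X\in\mathcal S$. The estimates must be continuous in the observed cost. For every admissible $\ell$ and every $X$, they must satisfy
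$$|\mathbb E\hat c(X)-\ell(X)|\le\beta,\qquad \mathbb E\hat c(X)^2\le\kappa,\qquad|\hat c(X)|\le\kappa .$$
We always take $\kappa\ge1$. A probe can be combined with exponential weights in the usual way.

**Algorithm 1** (parameters $\gamma,\eta$). In each round $t$:

1. Let $p_t(X)\propto\exp(-\eta\sum_{s<t}g_s(X))$.
2. With probability $\gamma$, run the probe and set $g_t:=\hat c/\gamma$.
3. Otherwise, play $X_t\sim p_t$ and set $g_t:=0$.

**Lemma 1.** *Let $\Lambda=\ln(3|\mathcal S|/\delta)$, $\gamma=(\kappa\Lambda/T)^{1/3}$, and $\eta=\gamma^2/\kappa$. If $\gamma\le1$, then Algorithm 1 achieves $\mathrm R_T\le8\gamma T+2\beta T$ with probability at least $1-\delta$ against every adaptive adversary.*

For Theorem 1 we need $\kappa$ close to $qn$. When $q$ is small, the estimator of COMBWM cannot provide this, whatever sampling distribution is used.

**Proposition 1.** *Let $\mathcal S$ be the Steiner trees of $K_n$, and let $U$ be a random super arm. Suppose that $\hat c(X)=K(U,X)\,\ell(U)$ is unbiased for every admissible $\ell$ and every $X\in\mathcal S$. Then $\mathbb E\hat c(X)^2\ge(n-1)^{3/2}/6$ for some admissible $\ell$ and some $X\in\mathcal S$.*

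### 5.2 Estimating summands from one subset sum

Suppose that $y_0\in\mathbb R$ and $y\in\mathbb R^k$ are unknown. We may choose one set $U\subseteq\{1,\dots,k\}$ and observe $c=y_0+y(U)$. A small set rarely contains a given element, while a large set accumulates the values of many others. We therefore split the observation into scales, and examine scale $a$ with a set of density about $a$. The splitting introduces a bias, which we remove by extrapolating to density zero.

Fix an integer $J\ge1$. Let $s$ be the convolution of the function $x\mapsto\max\{-2,\min\{2,x\}\}$ with $J$ copies of the uniform density on $[-1/J,1/J]$. Define
$$f_a(x):=2a\,s\Big(\frac x{2a}\Big)-a\,s\Big(\frac xa\Big),\qquad \tau_j:=\sin^2\frac{(2j-1)\pi}{4J}\quad(1\le j\le J).$$
Let $w_1,\dots,w_J$ be the weights such that $\sum_jw_jg(\tau_j)=g(0)$ for all polynomials $g$ of degree less than $J$.

**Algorithm 2** (parameter $J$).

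1. With probability $1/2$, choose $U=\emptyset$ and return $\hat y_i:=-2c$ for all $i$.
2. Otherwise, draw $a\in\{2^{-1},\dots,2^{-J}\}$ and $j\in\{1,\dots,J\}$ uniformly and independently. Put $p:=a\tau_j/12$.
3. Include each element in $U$ independently with probability $p$.
4. Return $\hat y_i:=2J^2w_jf_a(c)/p$ for $i\in U$, and $\hat y_i:=0$ for $i\notin U$.

**Lemma 2.** *Suppose that $|y_0+y(U)|\le1$ for every $U$. Then, for every $1\le i\le k$,*
$$|\mathbb E\hat y_i-y_i|\le6\cdot2^{-J},\qquad \mathbb E\hat y_i^2=O\big(J^5(|y_0|+|y_i|+\|y\|_2^2)\big),\qquad|\hat y_i|=O(J^4).$$

The important feature is that the second moment has no term $(\sum_iy_i)^2$.

### 5.3 Probes for networks

We apply Algorithm 2 to the edges at a uniformly random non-terminal node. Edges that touch a terminal are estimated separately, by a linear estimator.

**Lemma 3.** *Let $\mathcal S$ be the forests of a simple network on $n$ nodes, or the Steiner trees of $K_n$ with $2\le q\le n/3$. For every $J\ge1$, there is a probe with $\kappa=O(J^5(q+1)n)$ and $\beta=6n2^{-J}$.*

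## 6 Conclusion

We determined the minimax regret at every horizon, up to logarithmic factors in $n$, for Steiner trees on complete networks and for forests on all simple networks. The rate $T^{2/3}$ is optimal over a polynomial range of horizons, and in that range the usual $\sqrt{dT\ln|\mathcal S|}$ bound can be improved by a polynomial factor. Our player for general forests is obtained from a minimax argument and is guaranteed only against oblivious adversaries. We leave open an efficient construction, as well as the minimax regret for Steiner trees on general networks.

---

# Supplementary material

Section S1 lists the known results that we use, and Section S2 proves the lower bounds. Section S3 analyzes the probes. Sections S4 and S5 prove the upper bounds of Theorems 1 and 2. Section S6 proves Corollary 1 and Proposition 1.

## S1 Standard tools

**Theorem 3** ([3]; [18, Theorem 6]). *For every decision set on $d$ arms, $\mathrm R_T^*=O(\sqrt{dT\ln|\mathcal S|})$. For each $\delta\in(0,1)$, some player achieves $\mathrm R_T=O(\sqrt{dT\ln(|\mathcal S|/\delta)})$ with probability at least $1-\delta$ against every adaptive adversary.*

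**Theorem 4** (Kiefer–Wolfowitz [11]). *Let a finite set $A$ of vectors span a space of dimension $k$. There is a distribution $\mu$ on $A$ such that $M=\mathbb E_\mu[xx^\top]$ has this space as its range, and $x^\top M^+x\le k$ for all $x\in A$.*

Here $M^+$ is the pseudo-inverse. We also use the chain rules for KL divergence and mutual information, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and
$$\int(\sqrt P-\sqrt{P'})^2\ \le\ \mathrm{KL}(P\|P')\ \le\ \int\frac{(P-P')^2}{P'}.\tag{S1}$$

## S2 Proof for the lower bounds

Both lower bounds follow from one lemma. Let $H\subseteq E$ be the edge set of a subgraph with $m\geq 1$ nodes and minimum degree at least $D$, and suppose that $|H|\le Dm$. Note that $|H|\ge Dm/2$. For Steiner trees we always take $H=E$, $m=n$, and $D=n-1\ge6$.

Let $r<m$ be the size of a maximal forest of $H$. Call a super arm $X$ *small* if $|X\cap H|<r/2$. Put $b=1$ if $D\ge6$ and $b=0$ otherwise, and put $\rho=1/(2D)$. For $Z\subseteq H$, define $z_e=1-\rho$ for $e\in Z$, $z_e=-\rho$ for $e\in H\setminus Z$, and $z_e=0$ for $e\notin H$.

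**Lemma 4.** *Let $\Delta>0$ and $u,v\ge0$. For each $Z\subseteq H$, let $\mathcal D_Z$ be a distribution on admissible vectors with mean $-\frac b{2r}\mathbf 1_H-\Delta z$. Let $P_{Z,X}$ be the law of $\ell(X)$ under $\mathcal D_Z$. Suppose that, for all $Z$ and all $X\in\mathcal S$,*
$$\sum_{e\in H\setminus Z}\mathrm{KL}(P_{Z,X}\|P_{Z\cup\{e\},X})\le u+bv\,\mathbb 1[X\text{ is small}].\tag{S2}$$
*If $uT\le|H|/324$ and $v\Delta mT\le|H|/9$, then $\mathrm R_T^*\ge\Delta mT/36$.*

*Proof.* Put each edge of $H$ into $Z$ independently with probability $\rho$. Then draw $\ell_1,\dots,\ell_T$ independently from $\mathcal D_Z$. It suffices to bound the expected regret of any player against this random sequence.

Let $X_Z$ be a maximal forest of $Z$. If $b=1$, extend it to a maximal forest of $H$. For both decision sets, $X_Z\in\mathcal S$.

Each of the $m$ nodes is touched by $Z$ with probability at least $1-e^{-1/2}>1/3$. Hence $\mathbb E|X_Z\cap Z|\ge m/6$. If $b=1$, then $\mathbb Ez(X_Z)\ge m/6-\rho r\ge m/12$. If $b=0$, then $\mathbb Ez(X_Z)\ge(1-\rho)m/6\ge m/12$.

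Let $N$ be the expected number of rounds in which $X_t$ is small, and let $\Gamma=\mathbb E\sum_tz(X_t)$. Comparing the player with $X_Z$ gives
$$\mathbb E\,\mathrm R_T\ge\frac{bN}4+\Delta\Big(\frac{mT}{12}-\Gamma\Big).\tag{S3}$$

Let $N_e$ be the number of rounds in which $e\in X_t$. Let $K_e$ be the KL divergence of the law of the history under $Z\setminus\{e\}$ from its law under $Z\cup\{e\}$. By Pinsker's inequality,
$$\Gamma=\rho(1-\rho)\sum_{e\in H}\mathbb E\big[\mathbb E_{Z\cup\{e\}}N_e-\mathbb E_{Z\setminus\{e\}}N_e\big]\le\rho T\sum_{e\in H}\mathbb E\sqrt{K_e/2}.$$
The value $K_e$ is independent of the event $e\notin Z$, which has probability at least $1/2$. The chain rule and (S2) therefore give
$$\frac12\sum_{e\in H}\mathbb EK_e\le\mathbb E\sum_{e\in H\setminus Z}K_e\le uT+bvN.$$
We now use the Cauchy–Schwarz inequality and $\rho|H|\le m/2$, followed by $xy/2\le x^2/4+y^2/4$:
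$$\Delta\Gamma\le\frac{\Delta mT}2\left(\sqrt{\frac{uT}{|H|}}+\sqrt{\frac{bvN}{|H|}}\right)\le\frac{\Delta mT}{36}+\frac{bN}4+\frac{v(\Delta mT)^2}{4|H|}\le\frac{\Delta mT}{18}+\frac{bN}4.$$
Substituting this into (S3) proves the claim. ∎

*Proof of the lower bound in Theorem 1.* Here $r=n-1$ and $b=1$. Fix $0<\varepsilon\le1/2$. Let $\mathcal D_Z$ be the equal mixture of the following two distributions.

- Draw $\xi$ uniformly from $[-2,2]$, and set $\ell_e=(\xi-2)/(4r)$ for all $e$.
- Draw $\xi$ with density $h(x)=\max\{1-|x|,0\}$, and set $\ell_e=(\xi-2-\varepsilon z_e)/(4r)$ for all $e$.

Since $|\ell_e|\le1/r$, these vectors are admissible. The mean has the required form with $\Delta=\varepsilon/(8r)$.

The observation $\ell(X)$ is equivalent to $4r\ell(X)/|X|+2$, which has density
$$\frac18+\frac12h\Big(x+\frac{\varepsilon z(X)}{|X|}\Big)\qquad\text{on }[-2,2].$$
Adding $e$ to $Z$ changes this density by at most $\varepsilon/(2|X|)$ if $e\in X$, and does not change it otherwise. By (S1), the left side of (S2) is at most $8\varepsilon^2/|X|$. Every Steiner tree has at least $q-1\ge q/2$ edges. Thus (S2) holds with $u=16\varepsilon^2/r$ and $v=16\varepsilon^2/q$.

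The remaining conditions of Lemma 4 hold when $\varepsilon^2T/n^3$ and $\varepsilon^3T/(qn^2)$ are at most a sufficiently small absolute constant. We can therefore take $\varepsilon$ to be a small constant times $\Psi/T$. The lemma gives $\mathrm R_T^*\ge\varepsilon T/288=\Omega(\Psi)$. ∎

*Proof of the lower bound in Theorem 2.* Fix $D$ with $m:=n_D>0$. Let each node of the $D$-core select $D$ incident edges of the core, and let $H$ be the set of selected edges.

Fix $0<\varepsilon\le1/2$. Set $\ell=-\frac b{2r}\mathbf 1_H+\ell'$, where $\ell'$ is drawn from the equal mixture of the following two distributions.

- Draw $\xi$ uniformly from $[-1/2,1/2]$, and set $\ell'=(\xi/r)\mathbf 1_H$.
- Draw $e\in H$ uniformly. Draw $\xi$ with density $2(1-\varepsilon z_e\operatorname{sgn}x)$ on $[-1/4,1/4]$, and set $\ell'=\xi\mathbf 1_{\{e\}}$.

These vectors $\ell$ are admissible, and the mean has the required form with $\Delta=\varepsilon/(16|H|)$. In particular, $\varepsilon/(16D)\le\Delta m\le\varepsilon/(8D)$.

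Let $k=|X\cap H|$. Adding an edge outside $X$ to $Z$ does not affect the law of $\ell'(X)$. Adding an edge of $X\cap H$ changes only the density of its continuous part on $[-1/4,1/4]$, and changes it by $\varepsilon/|H|$. On this interval the density is at least $k/(2|H|)$. If $X$ is not small, the first component of the mixture makes it at least $1/2$.

By (S1), the left side of (S2) is always at most $\varepsilon^2/|H|$. If $X$ is not small, it is at most $r\varepsilon^2/|H|^2\le2\varepsilon^2/(D|H|)$. Hence (S2) holds, both for $D\le5$ and for $D\ge6$, with
$$u=\frac{5\varepsilon^2}{D|H|},\qquad v=\frac{\varepsilon^2}{|H|}.$$
The remaining conditions of Lemma 4 hold when $\varepsilon^2T/(m^2D^3)$ is at most a sufficiently small absolute constant. Take $\varepsilon$ to be a small constant times $\min\{1,\sqrt{m^2D^3/T}\}$. Then
$$\mathrm R_T^*\ge\frac{\varepsilon T}{576D}=\Omega\big(\min\{T/D,\ n_D\sqrt{DT}\}\big).$$
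Maximizing over $D$ completes the proof. ∎

## S3 Proof for the probes

*Proof of Lemma 2.* The difference between the largest and the smallest subset sum of $y$ is $\|y\|_1$, so $\|y\|_1\le2$.

**Properties of the functions and weights.** We have $|s|\le2$, and $s(x)=x$ for $|x|\le1$. Differentiating a convolution with the uniform density on $[-1/J,1/J]$ gives the difference operator $g\mapsto\frac J2\big(g(\cdot+1/J)-g(\cdot-1/J)\big)$. Hence $s$ has $J$ continuous derivatives, and $|s^{(J)}|\le2J^J$. It follows that
$$f_a=0\text{ on }[-a,a],\qquad|f_a|\le6a,\qquad|f_a^{(J)}|\le4a(J/a)^J.\tag{S4}$$
The sum over the $J$ values of $a$ telescopes to $s(x)-2^{-J}s(2^Jx)$. Therefore
$$\Big|\sum_af_a(x)-x\Big|\le2\cdot2^{-J}\qquad(|x|\le1).\tag{S5}$$

Put $\vartheta_j=(2j-1)\pi/(2J)$. The numbers $1-2\tau_j=\cos\vartheta_j$ are the roots of the Chebyshev polynomial of degree $J$. That polynomial equals $1$ at $1$, and its derivative at $\cos\vartheta_j$ has absolute value $J/\sin\vartheta_j$. Lagrange's formula gives
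$$|w_j|=\frac{\sin\vartheta_j}{J(1-\cos\vartheta_j)}\le\frac2{J\vartheta_j}=\frac4{\pi(2j-1)}.$$
Thus $\sum_jw_j^2\le2$. Also $\tau_j\ge1/(4J^2)$, so $a/p\le48J^2$. Together with (S4), this proves $|\hat y_i|=O(J^4)$.

**Bias.** Fix $i$. Let $N_p=\sum_{l\ne i}\xi_ly_l$, where $l$ ranges over $\{1,\dots,k\}$ and the $\xi_l$ are independent Bernoulli variables with mean $p$. Define $g_a(p)=\mathbb Ef_a(y_0+y_i+N_p)$. Then
$$\mathbb E\hat y_i=-y_0+\sum_a\sum_jw_j\,g_a(a\tau_j/12).\tag{S6}$$

Write $\nabla_hf(x)=f(x+h)-f(x)$. If each $\xi_l$ is given its own mean, the expectation defining $g_a$ is multilinear in those means. Consequently, $g_a^{(J)}(p)$ is a sum, over ordered tuples of distinct indices $l_1,\dots,l_J$, of averages of $\nabla_{y_{l_1}}\cdots\nabla_{y_{l_J}}f_a$. Each such difference is bounded by $\|f_a^{(J)}\|_\infty|y_{l_1}\cdots y_{l_J}|$. Hence, on $[0,1]$,
$$|g_a^{(J)}|\le\|f_a^{(J)}\|_\infty\|y\|_1^J\le4a(2J/a)^J.$$
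The remainder formula for Lagrange interpolation and $J!\ge(J/e)^J$ yield
$$\Big|\sum_jw_jg_a(a\tau_j/12)-g_a(0)\Big|\le\frac{4a(2J/a)^J(a/12)^J}{J!}\le4a(e/6)^J\le4a2^{-J}.$$
We have $\sum_aa<1$, $g_a(0)=f_a(y_0+y_i)$, and $|y_0+y_i|\le1$. Equations (S5) and (S6) now give $|\mathbb E\hat y_i-y_i|\le6\cdot2^{-J}$.

**Second moment.** For $p=a\tau_j/12$, we have $|\mathbb EN_p|\le2p\le a/6$ and $\operatorname{Var}N_p\le p\|y\|_2^2$. By (S4), $f_a(y_0+y_i+N_p)$ vanishes unless $|y_0+y_i|>a/3$ or $|N_p-\mathbb EN_p|>a/2$. Chebyshev's inequality gives
$$\frac{\mathbb Ef_a(y_0+y_i+N_p)^2}p\le\frac{36a^2}p\Big(\frac{3|y_0+y_i|}a+\frac{4p\|y\|_2^2}{a^2}\Big)=O\big(J^2|y_0+y_i|+\|y\|_2^2\big).$$
Finally,
$$\mathbb E\hat y_i^2=2y_0^2+2J^2\sum_{a,j}w_j^2\,\frac{\mathbb Ef_a(y_0+y_i+N_p)^2}p.$$
The claim follows from $y_0^2\le|y_0|$ and $\sum_{a,j}w_j^2\le2J$. ∎

*Proof of Lemma 3.* Let $E_Q$ be the set of edges that touch a terminal. We estimate $\ell(X\setminus E_Q)$ and $\ell(X\cap E_Q)$ separately. For forests, $E_Q$ is empty and only the first estimate is needed.

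**Consequences of admissibility.** A *star forest* is a node-disjoint union of stars, each with a designated center. Its other nodes are its *leaves*. Any rooted forest splits into two star forests according to the parity of the depth.

Let $F$ be a star forest with no terminal leaf. There is a set $B$, disjoint from $F$, such that
$$B\cup U\in\mathcal S\quad\text{for all }U\subseteq F.\tag{S7}$$
For forests, take $B=\emptyset$. For Steiner trees, take any tree that spans exactly the nodes other than the leaves of $F$. By (S7), every admissible $\ell$ satisfies $\sum_{e\in F}|\ell_e|\le2$.

For $h\notin Q$, let $y^h$ be the vector of losses on the edges of $E\setminus E_Q$ at $h$. Let $a_h=\|y^h\|_\infty$, with $a_h=0$ if there are no such edges. Then $\|y^h\|_2^2\le a_h\|y^h\|_1\le2a_h$.

Order the edges of $E\setminus E_Q$ strictly, consistently with $|\ell_e|$, and let each node select its largest incident edge. The smallest edge of a cycle is never selected, so the selected edges form a forest. This forest is a union of two star forests with no terminal leaf, and each edge is selected at most twice. Hence $\sum_ha_h\le8$.

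Let $B_h$ be the set of edges joining $h$ to $Q$. Applying (S7) to the star from each terminal to all non-terminals gives $\sum_{h\notin Q}|\ell(B_h)|\le2q$.

**Edges outside $E_Q$.** For each $X\in\mathcal S$, fix roots for the components of $X\setminus E_Q$. Draw $h\notin Q$ uniformly. Run Algorithm 2 with $y_0=\ell(B_h)$ and $y=y^h$, by playing $B_h\cup U\in\mathcal S$. Return $(n-q)\hat y_e$ if $h$ has a parent edge $e$ in $X\setminus E_Q$, and return $0$ otherwise.

Every edge of $X\setminus E_Q$ is the parent edge of exactly one node. By Lemma 2, this estimate of $\ell(X\setminus E_Q)$ has bias at most $6n2^{-J}$ and absolute value $O(J^4n)$. Its second moment is
$$O\Big(J^5n\sum_{h\notin Q}\big(|\ell(B_h)|+3a_h\big)\Big)=O(J^5(q+1)n).$$

**Edges in $E_Q$.** Now consider Steiner trees with $q\le n/3$. We claim that every forest $F$ of $K_n$ has a representation
$$\mathbf 1_F=\sum_{i=1}^{16}\sigma_i\mathbf 1_{X^{(i)}},\qquad\sigma_i\in\{0,\pm1\},\quad X^{(i)}\in\mathcal S.\tag{S8}$$
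Root $F$. Classify its edges by the parity of the depth of the child, and by whether the child is a terminal. This gives four star forests. The two with non-terminal leaves are each a difference of two super arms, by (S7).

Let $F'$ be one of the other two, with a nonempty leaf set $A\subseteq Q$. It has at most $q$ centers, and there are at least $2q$ non-terminals. We can thus choose distinct non-terminals $v'$, one for each $v\in A$, none of which is a center. Let $B$ be a tree that spans exactly the nodes outside $A\cup\{v':v\in A\}$, and let $o$ be a center of $F'$. Put
$$F_1=\{ov':v\in A\},\qquad F_2=\{vv':v\in A\}.$$
Both $B\cup F'$ and $B\cup F_1\cup F_2$ are Steiner trees, and
$$\mathbf 1_{F'}=\mathbf 1_{B\cup F'}-\mathbf 1_{B\cup F_1\cup F_2}+\mathbf 1_{F_1}+\mathbf 1_{F_2}.$$
The sets $F_1$ and $F_2$ are star forests whose leaves are the non-terminals $v'$. So six super arms suffice for $F'$, and $2+2+6+6=16$ suffice for $F$. This proves (S8).

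Apply Theorem 4 to the vectors $\mathbf 1_{X\cap E_Q}$ with $X\in\mathcal S$, whose span has dimension at most $qn$. Draw $F\sim\mu$ and a uniform $i\in\{1,\dots,16\}$, and play the tree $X^{(i)}$ of (S8). Return
$$16\,\sigma_i\,\ell(X^{(i)})\ \mathbf 1_F^\top M^+\mathbf 1_{X\cap E_Q}.$$
Its mean is $\ell^\top MM^+\mathbf 1_{X\cap E_Q}=\ell(X\cap E_Q)$. Its second moment is at most $256qn$, and its absolute value is at most $16qn$.

To obtain the probe for Steiner trees, choose one of the two procedures with a fair coin and double its output. ∎

## S4 Proof for the upper bound on Steiner trees

*Proof of Lemma 1.* Let $\mathbb E_t$ be the expectation given $\ell_t$ and the history before round $t$. Put $\bar c_t=\sum_Xp_t(X)\ell_t(X)$. We have $|\eta g_t(X)|\le\gamma\le1$ and $\mathbb E_tg_t(X)^2\le\kappa/\gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\,e^{\pm\eta g_t(X)}\le1\pm\eta\ell_t(X)+\eta(\beta+\gamma).$$
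Therefore the following two processes are nonnegative supermartingales with initial value $|\mathcal S|$:
$$\sum_X\exp\Big(\eta\sum_{s\le t}\big(\bar c_s-g_s(X)-\beta-\gamma\big)\Big),\qquad\sum_X\exp\Big(\eta\sum_{s\le t}\big(g_s(X)-\ell_s(X)-\beta-\gamma\big)\Big).$$
For the first, average the inequality over $X\sim p_t$. For the second, apply it to each term.

By Markov's inequality, both are at most $e^\Lambda$ at time $T$ with probability at least $1-2\delta/3$. On this event, multiplying the two terms indexed by any $X$ and taking logarithms gives
$$\sum_t\big(\bar c_t-\ell_t(X)\big)\le\frac{2\Lambda}\eta+2(\beta+\gamma)T=4\gamma T+2\beta T.$$
We also have $\mathbb E_tc_t\le\bar c_t+2\gamma$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\sum_t(c_t-\mathbb E_tc_t)\le\sqrt{2T\Lambda}\le2\gamma T.$$
Adding these bounds proves the lemma. ∎

*Proof of the upper bounds in Theorem 1.* The inequality $\mathrm R_T\le2T$ and Theorem 3 give both claims with $\Psi':=\min\{T,n^{3/2}\sqrt T\}$ in place of $\Psi$. If $T>n^5$, then $\Psi=\Psi'$. If $q>n/3$, then $\Psi=\Omega(\Psi')$, because
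$$nT^{2/3}=T^{1/3}(n^{3/2}\sqrt T)^{2/3}\ge\Psi'.$$

It remains to attain the middle term when $q\le n/3$ and $T\le n^5$. Use Lemma 3 with $J=\lceil6\log_2n\rceil$, so that $\beta T\le6$ and $\kappa=O(qn\ln^5n)$. Lemma 1 gives, with probability at least $1-\delta$,
$$\mathrm R_T=O\Big(\big(qn\ln^5n\cdot(n\ln n+\ln(1/\delta))\big)^{1/3}T^{2/3}\Big).$$
If $\gamma>1$, this bound follows from $\mathrm R_T\le2T$ instead. This proves the high-probability claim. Taking $\delta=n^{-5}$ proves the claim in expectation. ∎

## S5 Proof for the upper bound on forests

The player probes only a dense core of the network. The other edges are learned by playing forests with low expected cost.

**Parameters.** Put $\gamma=\Phi/T$. We may assume $\gamma<1/2$, since $\mathrm R_T\le2T$. Let $k$ be the largest integer with $2^k<\min\{1/\gamma,2n\}$, so that $k=O(\ln n)$.

For $0\le j\le k$, let $E_j$ be the edge set of the $2^j$-core, and let $m_j$ be its number of nodes. Note that $E_0=E$. Since $T/2^j>\Phi$, the definition of $\Phi$ gives $m_j\le\Phi/\sqrt{2^jT}$.

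The $2^{j+1}$-core is obtained from the $2^j$-core by repeatedly deleting nodes of degree less than $2^{j+1}$. Hence $|E_j\setminus E_{j+1}|\le2^{j+1}m_j$. For $j<k$, the number $d_j:=|E\setminus E_{j+1}|$ therefore satisfies
$$d_jm_jT\le\sum_{i\le j}2^{i+1}m_im_jT\le2\Phi^2\sum_{i\le j}2^{(i-j)/2}\le7\Phi^2.\tag{S9}$$
If $m_k>0$, then $2^k<n$, and the maximality of $k$ gives $2^{k+1}\ge1/\gamma$. In that case,
$$\gamma>\frac1{2n}\qquad\text{and}\qquad\frac{m_k^2T}\gamma\le2\Phi^2.\tag{S10}$$

**Reduction to a prior.** Consider players who first round each observed cost to a fixed finite grid in $[-1,1]$. There are finitely many deterministic players of this kind. By the minimax theorem, it suffices to give, for each finitely supported prior on admissible loss sequences, one such randomized player with expected regret $O(\Phi\ln^3n)$.

Below, $o(1)$ denotes a rounding error that tends to zero with the mesh of the grid. This convergence is uniform in the prior, because we apply only finitely many continuous functions to the cost.

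Let $X^*$ be the best forest in hindsight, with ties broken by a fixed rule, and put $Y_j=X^*\cap E_j$. The entropy of $Y_j$ is at most $m_j\ln n$. We now fix a round $t$ and condition on the history, including the player's earlier random choices. Put $\theta=\mathbb E\ell_t$.

**Decomposing the comparator.** Construct a forest $A_j$ from $Y_j$ by the greedy algorithm. It scans the edges of $E\setminus E_j$ with $\theta_e<0$ in increasing order of $\theta_e$, with fixed tie-breaking, and adds each edge that creates no cycle. Then $A_j$ minimizes $\theta(X)$ among the forests with $X\cap E_j=Y_j$. In particular, $A_0=X^*$ and $\theta(A_j)\le\theta(X^*)$.

For $j<k$, put $x_j=\mathbf 1_{A_j}-\mathbf 1_{A_{j+1}}$. This vector is a function of $Y_j$, and it vanishes on $E_{j+1}$.

**Lemma 5.** *There are a set $F^-$ and a subnetwork $G'$ of $G$ with at most $3m_k$ nodes, both determined by $\theta$, such that $F^-\subseteq A_k$ and $W:=A_k\setminus F^-$ is a forest of $G'$.*

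*Proof.* Let $L$ be the set of edges scanned at level $k$. Let $F^+$ be the set of edges added when the scan starts from the empty forest. Let $F^-$ be the set added when it starts from a maximal forest of $E_k$.

An edge is added exactly when its endpoints are not connected by the starting forest together with the earlier edges of $L$. This condition is monotone in the connectivity of the starting forest, so
$$F^-\subseteq A_k\setminus Y_k\subseteq F^+.$$
Let $\operatorname{rk}$ denote the size of a maximal forest. Then $|F^+|=\operatorname{rk}L$ and
$$|F^-|=\operatorname{rk}(L\cup E_k)-\operatorname{rk}E_k\ge|F^+|-m_k.$$
Take $G'$ to consist of the edges $E_k\cup(F^+\setminus F^-)$ and their endpoints. ∎

**The player.** With probability $\gamma$, run the probe of Lemma 3 for the forests of $G'$, with $J=\lceil2\log_2n\rceil$. If $m_k=0$, play the empty forest in place of the probe. With probability $1-\gamma$, choose $i\in\{0,\dots,k\}$ uniformly and play $A_i'$, where $(A_0',\dots,A_k')$ is an independent copy of $(A_0,\dots,A_k)$.

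Let $\mathcal O$ be the record of this round, consisting of the random choices and the rounded cost. Let $I_j$ be the mutual information between $Y_j$ and $\mathcal O$. The choices are independent of the loss sequence given the history. Thus $I_j$ is the average, over the choices, of the information that the rounded cost carries about $Y_j$.

The player's expected cost is at most $\mathbb E\theta(X^*)+2\gamma$. Moreover,
$$\mathbf 1_{X^*}=\sum_{j<k}x_j+\mathbf 1_W+\mathbf 1_{F^-}\qquad\text{and}\qquad\mathbb E(\theta-\ell_t)(F^-)=0.$$
Therefore
$$\mathbb E[c_t-\ell_t(X^*)]\le2\gamma+\sum_{j<k}\mathbb E[(\theta-\ell_t)^\top x_j]+\mathbb E[(\theta-\ell_t)(W)].\tag{S11}$$
The next two lemmas bound the terms on the right side.

**Lemma 6.** *For $j<k$, we have $\mathbb E[(\theta-\ell_t)^\top x_j]\le\sqrt{8(k+1)d_jI_j}+o(1)$.*

*Proof.* Put $\phi=\theta-\mathbb E[\ell_t\mid Y_j]$ and $M=\mathbb E[x_jx_j^\top]$. The matrix $M$ has rank at most $d_j$, and $x_j$ lies in its range almost surely. By the Cauchy–Schwarz inequality,
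$$\mathbb E[(\theta-\ell_t)^\top x_j]=\mathbb E[\phi^\top x_j]\le\sqrt{\mathbb E[\phi^\top M\phi]\ \mathbb E[x_j^\top M^+x_j]}\le\sqrt{d_j\,\mathbb E[\phi^\top M\phi]}.$$
Costs lie in $[-1,1]$. So, for each fixed forest $X$, Pinsker's inequality bounds $\mathbb E\phi(X)^2$ by twice the mutual information between $Y_j$ and the rounded cost of $X$, plus $o(1)$. Each index $i$ is chosen with probability at least $1/(2(k+1))$. Hence
$$\sum_{i=0}^k\mathbb E\phi(A_i')^2\le4(k+1)I_j+o(1).$$
The claim follows from
$$\mathbb E[\phi^\top M\phi]=\mathbb E\big(\phi(A_j')-\phi(A_{j+1}')\big)^2\le2\,\mathbb E\phi(A_j')^2+2\,\mathbb E\phi(A_{j+1}')^2.\qquad∎$$

**Lemma 7.** *For some $\kappa=O(m_k\ln^5n)$ that does not depend on the round, we have*
$$\mathbb E[(\theta-\ell_t)(W)]\le24\gamma+2\sqrt{\kappa I_k/\gamma}+o(1).$$

*Proof.* If $m_k=0$, then $W$ is empty. Otherwise, the restriction of $\ell_t$ to $G'$ is admissible for the forests of $G'$. By Lemma 3 and (S10), the probe has $\kappa=O(m_k\ln^5n)$ and $\beta\le6/n\le12\gamma$.

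Condition on the probe being run. Let $P$ be the joint law of $(Y_k,\mathcal O)$, and let $P'$ be the product of its marginals. Regard $f=\hat c(W)$ as a function of $(Y_k,\mathcal O)$.

The guarantees of the probe hold for every fixed loss vector and every fixed forest. Hence, up to $o(1)$:

- $\mathbb E_Pf$ is within $\beta$ of $\mathbb E\ell_t(W)$;
- $\mathbb E_{P'}f$ is within $\beta$ of $\mathbb E\theta(W)$;
- $\mathbb E_Pf^2$ and $\mathbb E_{P'}f^2$ are at most $\kappa$.

Write $P-P'=(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$. The Cauchy–Schwarz inequality and (S1) give
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le\sqrt{2\big(\mathbb E_Pf^2+\mathbb E_{P'}f^2\big)\,\mathrm{KL}(P\|P')}.$$
The probe is run with probability $\gamma$, so $\mathrm{KL}(P\|P')\le I_k/\gamma$. This proves the claim. ∎

*Proof of the upper bound in Theorem 2.* By the chain rule, the expected sum of $I_j$ over all rounds is at most the entropy of $Y_j$, and hence at most $m_j\ln n$. We sum (S11) over the rounds, and use Lemmas 6 and 7 together with the Cauchy–Schwarz inequality:
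$$\mathbb E\,\mathrm R_T\le26\gamma T+\sum_{j<k}\sqrt{8(k+1)\,d_jm_jT\ln n}+2\sqrt{\frac{\kappa m_kT\ln n}\gamma}+o(1).$$
The first term equals $26\Phi$. The sum is $O(\Phi\ln^2n)$ by (S9). The third term is zero if $m_k=0$, and is $O(\Phi\ln^3n)$ by (S10) otherwise. Choosing a sufficiently fine grid completes the proof. ∎

## S6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Choose $a\in[0,1/2]$ with $\alpha=(2-2a)/(3-2a)$. If $a=0$, take $G=K_n$. Otherwise, let $N=4^k$. Let $G$ be the disjoint union, over $0\le j\le k$, of $\lceil N2^{-j(1+a)}\rceil$ copies of $K_{2^j+1}$. Level $j$ has $\Theta(N2^{-ja})$ nodes, so $n=\Theta(N)$.

In both cases, $n_D=O(nD^{-a})$ for all $D$, and $n_D=\Omega(nD^{-a})$ for $D$ up to a constant times $\sqrt n$. The constants depend only on $a$.

The function $T/D$ decreases in $D$, while $nD^{1/2-a}\sqrt T$ is nondecreasing. They agree at $D^*=(T/n^2)^{1/(3-2a)}$, which lies in $[1,\sqrt n]$ for $n^2\le T\le n^3$. Hence $\Phi=\Theta(T/D^*)=\Theta(n^2(T/n^2)^\alpha)$. ∎

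*Proof of Proposition 1.* Put $r=n-1$. Let $\kappa$ be the largest value of $\mathbb E\hat c(X)^2$ over all $X\in\mathcal S$ and over the admissible vectors $\mathbf 1_E/r$ and $\mathbf 1_{\{e\}}$, $e\in E$.

Let $X$ be a uniformly random Hamiltonian path, independent of $U$. It is a Steiner tree. Write $K=K(U,X)$, $u=|U|$, and $w=|U\cap X|$. We use three choices of the loss vector.

- Unbiasedness for the admissible vector $\mathbf 1_X/r$ gives $\mathbb E[Kw]=r$.
- The vector $\mathbf 1_E/r$ gives $\mathbb E[K^2u^2/r^2]\le\kappa$.
- Averaging over the vectors $\mathbf 1_{\{e\}}$ with $e\in X$ gives $\mathbb E[K^2w/r]\le\kappa$.

When $w\ge1$, we have $u^2/r^2+w/r\ge2u/r^{3/2}$. The Cauchy–Schwarz inequality therefore gives
$$r^2\le2\kappa\,\mathbb E\frac{w^2}{u^2/r^2+w/r}\le\kappa r^{3/2}\,\mathbb E\frac{w^2}u.$$
A fixed edge lies in $X$ with probability $2/n$, and two distinct fixed edges do so with probability at most $4/(nr)$. Since $u\le r$, we have $\mathbb E[w^2\mid U]\le6u/n$. Thus $r^2\le6\kappa\sqrt r$, which is the claim. ∎
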